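# Feasible sets which admit convergent proximal methods with penalization effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximal point method for minimizing a continuous convex function over a closed convex subset $C$ of a Banach space. The regularizing function absorbs the constraint: its subdifferential is at most single valued, and its linear perturbations have weakly compact level sets and unique minimizers. Suppose that $C$ has empty intrinsic core, as does the positive cone of $L^p(0,1)$ for $p<\infty$. We prove that for every such function, every starting point and all regularization parameters with $\sum 1/\lambda_k=\infty$, there is a solvable problem with a $C^\infty$ convex objective whose iterates do not converge weakly.

We then consider weakly compact sets in separable spaces which lie in no closed hyperplane, and regularizing functions which are bounded on shrunken copies of the set. In this class, a function which always yields weak convergence exists if and only if the intrinsic core is nonempty and the gauge of the set has Kalton's property (L). Hilbert balls satisfy this condition. Boxes in $L^p(0,1)$ and products of two infinite dimensional Hilbert balls do not.

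## 1 Introduction

Given a closed convex subset $C$ of a Banach space $B$ and a continuous convex function $g:B\to\mathbb R$, the proximal point method with penalization minimizes $g$ over $C$ through the iteration

$$\lambda_k[f'(x^k)-f'(x^{k+1})]\in\partial g(x^{k+1}). \tag{1}$$

Here $\lambda_k>0$, and $f$ is a convex function which lives on $C$ and is steep enough to make the subproblems unconstrained. In a Hilbert space the classical method, which keeps the constraint in each subproblem, converges weakly whenever solutions exist and the $\lambda_k$ are bounded [19]. One would like to retain this conclusion after the constraint has been transferred to $f$.

In finite dimension this was achieved in [8, 9] for Bregman functions. The extensions to Hilbert and Banach spaces in [6, 7, 11] show that weak accumulation points are solutions, and obtain convergence of the whole sequence when $f'$ is weakly continuous. Gárciga Otero and Iusem [11] construct regularizing functions for polyhedra and balls, and ask for functions suited to other convex sets.

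Two difficulties arise. First, these works assume that $C$ has interior points, as does the more recent analysis in [5]. This excludes pointwise constraints in $L^p$. Second, $f'$ cannot be both weakly continuous and divergent at the boundary of a bounded convex body in an infinite dimensional reflexive space, because a sequence can approach that boundary while converging weakly to an interior point.

Later work has clarified several particular cases. Pauwels [18] proved that a continuous Legendre function on a compact subset of $\mathbb R^n$ can satisfy Bregman's conditions only when the set is a polytope. This limits the classical proof, but does not say that the iterates diverge. Divergent sequences for specially designed regularizing functions in finite dimension appear in [3, 16]. Convergence is known for a class of separable regularizing functions and subanalytic objectives in $\mathbb R^n$ [10], and for the obstacle problem with a strongly convex energy [15].

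The purpose of this paper is to determine for which sets *some* choice of $f$ makes (1) weakly convergent for all solvable problems. We work with the functions satisfying conditions P1 and P2 of Section 2. They include those of [11], and they make sense when $C$ has no interior. There are two main results.

- If the intrinsic core of $C$ is empty, then every such $f$ fails, from every starting point and for all parameters with $\sum1/\lambda_k=\infty$ (Theorem 4.3). This covers the positive cones of $\ell^p$ and $L^p(0,1)$ for $p<\infty$, obstacle sets in dimension at least two, and the infinite simplex.
- Let $C$ be a weakly compact subset of a separable space, contained in no closed hyperplane, and require $f$ to be bounded on shrunken copies of $C$ (condition P3). Then a convergent $f$ exists exactly when the intrinsic core is nonempty and the gauge of $C$ has property (L) (Theorem 4.9).

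The second result answers the question of [11] for this class of sets and functions, as far as convergence of the whole sequence in convex minimization is concerned. In our counterexamples the objective values still converge, and all weak accumulation points are solutions.

Some ingredients have a known origin. Turning a cone slowly, so that the iterates follow it at almost no cost, is the mechanism behind the failures of strong convergence found by Baillon [2], Güler [12] and Hundal [13]. Property (L) was considered for norms by Kalton [14]. Our convergence proof adapts Opial's argument [17] and the viscosity selection principle [1].

Section 2 collects definitions and assumptions. Section 3 presents the algorithm and shows how its limit can be moved by small changes in the objective. Section 4 contains the main theorems, and Section 5 applies them to particular sets. Section 6 lists conclusions and open issues.

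## 2 Preliminaries

Throughout, $B$ is a real Banach space, not necessarily reflexive, and $C\subset B$ is nonempty, closed and convex. A *flat* is a closed affine subspace of finite codimension. We refer to [4] for the following notions of interior.

**Definition 2.1.** Let $Q\subset B$ be convex. The *face* generated by $y\in Q$ is

$$F_Q(y)=\{c\in Q:\ y+\epsilon(y-c)\in Q\text{ for some }\epsilon>0\}.$$

The *intrinsic core* of $Q$ is $\operatorname{icr}Q=\{y\in Q:F_Q(y)=Q\}$. A point $z\in C$ is *quasi-interior* if no nonzero element of $B^*$ attains its maximum over $C$ at $z$.

**Lemma 2.2.** *Let $Q$ be convex and $y,c\in Q$.*

*i) If $c\notin F_Q(y)$, then $(1-\theta)c+\theta q\notin F_Q(y)$ for all $q\in Q$ and $\theta\in[0,1)$.*

*ii) Suppose that $c\notin F_Q(y)$ and that $y$ is in the relative interior of a simplex $\Delta\subset Q$. Then $c\notin\operatorname{aff}\Delta$, and $w-\tau(c-y)\notin Q$ for all $w\in\operatorname{aff}\Delta$ and $\tau>0$.*

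*iii) If $y\in\operatorname{icr}Q$ and $x\in\operatorname{aff}Q$, then $y+\epsilon(y-x)\in Q$ for small $\epsilon>0$. In particular, $\operatorname{icr}C=\operatorname{int}C$ when $\operatorname{aff}C=B$.*

*Proof.* i) Put $c_1=(1-\theta)c+\theta q$. If $y+\epsilon(y-c_1)\in Q$, average this point with $q$, with weights in the ratio $1:\epsilon\theta$. The result shows that $c\in F_Q(y)$.

ii) The first assertion is immediate. If $w-\tau(c-y)\in Q$, average it with $y-\epsilon(w-y)\in\Delta$, with weights in the ratio $\epsilon:1$. Again we get $c\in F_Q(y)$.

iii) Write $x-y=\tau(c_1-c_2)$ with $c_i\in Q$ and $\tau>0$, and take the midpoint of $y+\epsilon(y-c_1)$ and $y+\epsilon(c_2-y)$. The last assertion follows from Baire's theorem. □

Let $f:B\to\mathbb R\cup\{\infty\}$ be convex and lower semicontinuous, with $\overline{\operatorname{dom}f}=C$. We consider the following assumptions.

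**P1:** For each $u\in B^*$, the function $f-u$ has weakly compact level sets and exactly one minimizer, denoted $X(u)$.

**P2:** For each $x\in B$, $\partial f(x)$ has at most one element, denoted $f'(x)$.

**P3** (for bounded $C$)**:** There is $o\in C$ such that $f$ is bounded above on $o+\theta(C-o)$ for each $\theta\in(0,1)$.

We call $f$ a *penalizing function* for $C$ if it satisfies P1 and P2.

Condition P1 makes the subproblems uniquely solvable. Condition P2 expresses the penalization effect, since it leaves no room for a normal vector to $C$ in (1). Both hold when $B$ is reflexive and $f$ is strictly convex and Gâteaux differentiable on $\operatorname{int}C$ with $f'(\operatorname{int}C)=B^*$, which is the setting of [11]. We allow $f$ to be infinite on part of $C$.

Condition P3 holds if $f$ is bounded on $C$. It also follows from assumption H3(c) of [11], namely uniform continuity of $f'$ on bounded sets at positive distance from $\partial C$.

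For a penalizing function $f$, with conjugate $f^*$, put

$$D(y,u)=f(y)+f^*(u)-\langle u,y\rangle . \tag{2}$$

Thus $D(y,f'(x))$ is the Bregman distance $D_f(y,x)$. We have $D(y,u)\ge0$, with equality exactly when $y=X(u)$. For $y\in\operatorname{dom}f$ the three-point identity reads

$$D(y,u)-D(y,w)=D(X(w),u)+\langle w-u,\,y-X(w)\rangle . \tag{3}$$

A quasi-interior point of $C$ which belongs to $\operatorname{dom}f$ will be called an *inner point*. If $z$ is inner and $y\in\operatorname{dom}f$, then all points of $[z,y)$ are inner.

**Proposition 2.3.** *Let $f$ be a penalizing function for $C$.*

*i) $f^*$ is finite and continuous, and $X$ is norm-to-weak continuous.*

*ii) Every $X(u)$ is an inner point.*

*iii) If $z$ is inner, then $D(z,\cdot)$ has compact level sets on each finite dimensional affine subspace of $B^*$.*

*Proof.* i) By P1, $f^*$ is finite, hence locally Lipschitz. So $X(u)\in\partial f^*(u)$ is locally bounded. If $u_n\to u$, then

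$$D(X(u_n),u)=f^*(u)-f^*(u_n)+\langle u_n-u,X(u_n)\rangle\to0 .$$

Thus $\{X(u_n)\}$ is a minimizing sequence for $f-u$, and it converges weakly to $X(u)$ by P1.

ii) If $\phi$ attains its maximum over $C$ at $X(u)$, then $u+\phi\in\partial f(X(u))$. Hence $\phi=0$ by P2.

iii) Otherwise a level set contains a ray $w+\mathbb R_+\phi$ with $\phi\neq0$. Take $y\in\operatorname{dom}f$ with $\langle\phi,y-z\rangle>0$. Then $D(z,w+\tau\phi)\ge f(z)-f(y)+\langle w+\tau\phi,y-z\rangle\to\infty$ as $\tau\to\infty$, a contradiction. □

By (ii), $C$ lies in no closed hyperplane. This can always be arranged by replacing $B$ with the closed affine hull of $C$.

**Lemma 2.4.** *Let $M$ be a flat containing a quasi-interior point of $C$, and let $Q$ be a dense convex subset of $C$. For each $x\in B$ there are $q\in Q$ and $\theta\in[0,1)$ with $(1-\theta)x+\theta q\in M$. Moreover, $M\cap Q$ is dense in $M\cap C$.*

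*Proof.* Write $M=\Phi^{-1}(0)$, with $\Phi:B\to\mathbb R^n$ continuous, affine and onto. No nonzero linear form is nonpositive on $\Phi(Q)$, so $0\in\operatorname{int}\Phi(Q)$. Hence there is a polytope $P\subset Q$ such that $\Phi(P)$ contains a closed ball about $0$, of radius $r>0$ say.

For $x\notin M$, take $q\in P$ with $\Phi q=-r\,\Phi x/|\Phi x|$, and $\theta=|\Phi x|/(r+|\Phi x|)$. This proves the first assertion. Since $P$ is bounded and $\theta\to0$ as $\Phi x\to0$, the second one follows. □

## 3 Proximal methods with penalization: moving the limit

In this section $f$ is any penalizing function for $C$.

### 3.1 The algorithm

The method requires parameters $\lambda_k>0$ with $\sum_k t_k=\infty$, where $t_k=1/\lambda_k$. This condition is assumed from now on.

**Algorithm**

1. Choose $u^0\in B^*$ and put $x^0=X(u^0)$.
2. Given $x^k$, find $x^{k+1}$ satisfying (1), and put $u^{k+1}=f'(x^{k+1})$.

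Every point of $\operatorname{dom}f'$ can serve as $x^0$. We write $x^k(g)$ and $u^k(g)$ when the objective varies. The weighted averages of the iterates are $\bar x^n=\sum_{k<n}t_kx^{k+1}/\sum_{k<n}t_k$.

The next proposition is standard (cf. [9]).

**Proposition 3.1.** *The sequence $\{x^k\}$ is well defined, and for $y\in\operatorname{dom}f$,*

$$D(y,u^k)-D(y,u^{k+1})\ge t_k[g(x^{k+1})-g(y)]. \tag{4}$$

*The values $g(x^k)$ decrease to $\inf_Cg$, and all weak accumulation points of $\{x^k\}$ minimize $g$ over $C$.*

*Proof.* Since $g$ has a continuous affine minorant, P1 shows that $t_kg+f-u^k$ has a minimizer. It satisfies (1) by the sum rule. If $x$ and $\tilde x$ both solve (1), monotonicity of $\partial g$ gives

$$D(x,f'(\tilde x))+D(\tilde x,f'(x))=\langle f'(x)-f'(\tilde x),x-\tilde x\rangle\le0,$$

so $x=\tilde x$.

Inequality (4) follows from (1) and (3). Taking $y=x^k$ shows that $g(x^k)$ is nonincreasing. Summing (4) gives $\lim_k g(x^k)\le\inf_{\operatorname{dom}f}g=\inf_Cg$. The last assertion follows from weak lower semicontinuity. □

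**Definition 3.2.** The function $f$ is *convergent* if $\{x^k\}$ converges weakly for all $x^0$, all $\{\lambda_k\}$, and all continuous convex $g$ which attain their minimum over $C$.

Given $x^0$ and $\{\lambda_k\}$, a *counterexample* is a convex, Lipschitz, $C^\infty$ function $g:B\to\mathbb R_+$ which vanishes at some point of $C$, and for which neither $\{x^k\}$ nor $\{\bar x^k\}$ converges weakly.

In the rest of this section $x^0$ and $\{\lambda_k\}$ are fixed.

### 3.2 Elementary objectives

Fix a convex $C^\infty$ function $\psi:\mathbb R\to\mathbb R$ which vanishes exactly on $(-\infty,0]$ and has $\psi'=1$ on $[1,\infty)$. An *elementary function* is a finite sum

$$G=\sum_i\epsilon_i\,\psi\circ A_i,$$

where $\epsilon_i>0$ and the $A_i$ are continuous affine functions with $\|A_i'\|_*\le1$. Its *weight* is $|G|=\sum_i\epsilon_i$. Its zero set is $Z(G)=\{x:A_i(x)\le0\text{ for all }i\}$. We say that $G$ is *based on* a point, or on a set, if all the $A_i$ vanish there.

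**Lemma 3.3.** *Let $G$ be elementary and based on an inner point $z$. Then $u^k=u^k(G)$ converges in norm to some $p(G)\in u^0+\operatorname{span}\{A_i'\}$, and $X(p(G))\in Z(G)$. For all $k$ and all $y\in Z(G)$,*

$$\langle p(G)-u^k,\,y-z\rangle\ge0,\qquad D(z,p(G))\le D(z,u^k). \tag{5}$$

*Proof.* Each $u^{k+1}-u^k$ is a nonpositive combination of the $A_i'$. By (4), $D(y,u^k)$ is nonincreasing for $y\in Z(G)\cap\operatorname{dom}f$. Taking $y=z$, Proposition 2.3(iii) shows that $\{u^k\}$ is relatively compact.

Take a subsequence along which $G(x^k)\to0$ and $u^k\to p$. Then $x=X(p)$ belongs to $Z(G)$, so the whole sequence $D(x,u^k)$ tends to $D(x,p)=0$. Every accumulation point of $\{u^k\}$ therefore belongs to $\partial f(x)$, and equals $p$ by P2.

Finally, $\langle A_i',y-z\rangle=A_i(y)\le0$ for $y\in Z(G)$, and (5) follows. □

We shall often use the following consequence of (3) and Lemma 3.3. If $G$ is based on a flat $M$ containing an inner point, then $D(\cdot,p(G))$ and $D(\cdot,u^0)$ differ by a constant on $M$.

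**Lemma 3.4.** *Let $G$ be elementary, and let $\gamma_n$ be differentiable convex functions with $\sup_B\|\gamma_n'\|_*\to0$. Then $u^k(G+\gamma_n)\to u^k(G)$ for each $k$.*

*Proof.* Write $u_n^k=u^k(G+\gamma_n)$ and argue by induction on $k$. We have

$$u_n^{k+1}=u_n^k-t_kG'(X(u_n^{k+1}))+o(1).$$

The range of $G'$ is relatively compact, so $\{u^{k+1}_n\}_n$ is relatively compact. Since $G'\circ X$ is continuous, each accumulation point $w$ satisfies $w=u^k(G)-t_kG'(X(w))$. Uniqueness in Proposition 3.1 gives $w=u^{k+1}(G)$. □

**Lemma 3.5.** *Let $\ell\in B^*$ and $\alpha<\beta$. Suppose that one can construct successively elementary functions $G_1,G_2,\dots$, each based on an inner point, so that:*

*a) $G_{m+1}=G_m+\gamma_m$, where $\gamma_m$ is elementary, with weight below any positive bound prescribed once $G_m$ is known;*

*b) $\langle\ell,X(p(G_m))\rangle$ is less than $\alpha$ for odd $m$, and greater than $\beta$ for even $m$;*

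*c) the sets $Z(G_m)$ have a common point in $C$.*

*Then a counterexample exists.*

*Proof.* Both $x^k(G_m)$ and $\bar x^k(G_m)$ converge weakly to $X(p(G_m))$. Choose $k_m\ge m$ at which both satisfy the strict inequality in (b). By Lemma 3.4 there is $\delta_m\in(0,1)$ such that these two inequalities persist for $G_m+\gamma$, whenever $\gamma$ is convex and differentiable with $\sup\|\gamma'\|_*\le\delta_m$. Prescribe $|\gamma_m|<2^{-m}\min_{j\le m}\delta_j$.

The series $g=G_1+\sum_m\gamma_m$ vanishes at the point given by (c). Its derivatives of each order $j\ge1$ converge uniformly, because $\psi^{(j)}$ is bounded. Hence $g$ is convex, Lipschitz and $C^\infty$. Since $\sup\|(g-G_m)'\|_*\le\delta_m$, the inequalities at index $k_m$ hold for $g$, for every $m$. □

### 3.3 Turning the solution set

A *configuration* is a pair $(G,M)$ with the following properties. The flat $M$ contains an inner point $z$, the function $G$ is elementary and based on $M$, and $x=X(p(G))$ satisfies

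$$x\notin M,\qquad Z(G)=M+\mathbb R_+(x-z).$$

Any closed hyperplane $M=A^{-1}(0)$ which contains an inner point and misses $x^0$ gives a configuration. Normalize $A$ so that $A(x^0)<0$ and take $G=\epsilon\,\psi\circ A$. The iterates are then constant, so $p(G)=u^0$.

The next proposition says that $Z(G)$ can be turned into $M$ with an arbitrarily small change in the Bregman distance to the axis of rotation.

**Proposition 3.6.** *Let $(G,M)$ be a configuration, $p=p(G)$ and $\eta>0$. Let $M'\subset M$ be a flat containing an inner point $z$, and let $y\in M\setminus M'$. Then there is an elementary $\gamma$, based on $M'$, such that $|\gamma|<\eta$ and*

$$Z(G+\gamma)=M'+\mathbb R_+(y-z),\qquad |D(z,p(G+\gamma))-D(z,p)|<\eta .$$

*Proof.* Translate so that $z=0$, and put $x=X(p)$. The vectors $x$ and $y$ are linearly independent modulo $M'$. Consider the decreasing family of cones

$$K_s=M'+\{\xi_1x+\xi_2y:\ \xi_1\ge0,\ \xi_2\ge s\xi_1\}\quad(0\le s<\infty),\qquad K_\infty=M'+\mathbb R_+y .$$

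Each is the zero set of an elementary function based on $M'$, and $x\in K_0\subset Z(G)$.

Let $\mathcal A_s$ be the closure of the set of all $p(G+\gamma)$, where $\gamma$ is elementary, based on $M'$, $|\gamma|<\eta$ and $Z(G+\gamma)=K_s$. Then $X(\mathcal A_s)\subset K_s$, and all the $\mathcal A_s$ lie in the compact set

$$W=\{u\in u^0+(M')^\perp:\ D(0,u)\le D(0,u^0)\}.$$

*Claim.* Let $q\in\mathcal A_s$ and $s<s'\le\infty$, or let $q=p$ and $s'=0$. Then there is $q'\in\mathcal A_{s'}$ such that $q'-q$ is nonnegative on $K_{s'}$ and

$$0\le D(0,q)-D(0,q')\le-\langle q'-q,X(q)\rangle . \tag{6}$$

To prove it, take functions $G_n$ as in the definition of $\mathcal A_s$ with $p(G_n)\to q$. In the second case take $G_n=G$. Let $\Gamma$ be elementary and based on $M'$, with $Z(\Gamma)=K_{s'}$. By Lemmas 3.3 and 3.4 we can choose first $k_n$ large, and then $\epsilon_n>0$ small, so that the bound on the weight is preserved and

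$$w_n:=u^{k_n}(G_n+\epsilon_n\Gamma)\to q .$$

Let $q_n'=p(G_n+\epsilon_n\Gamma)\in\mathcal A_{s'}$. By (5), $q_n'-w_n$ is nonnegative on $K_{s'}$ and $D(0,q_n')\le D(0,w_n)$. Take for $q'$ any accumulation point of $\{q_n'\}$. The right inequality in (6) follows from (3), and the claim is proved.

By compactness there is $\Lambda$ which bounds $|\langle u-w,x\rangle|$ and $|\langle u-w,y\rangle|$ for $u,w\in W$. We take it to bound also the coordinates $\xi_1,\xi_2$ of the points of $X(W)\cap K_0$.

Fix an integer $n\geq1$. Starting from $p$, apply the claim successively with $s'=0,\frac1n,\frac2n,\dots,n$, and finally with $s'=\infty$. We bound the decrease (6) at each step.

- At the first step it is zero, because $X(p)\in K_0$.
- From $s$ to $s+\frac1n$, we have $X(q)+\frac\Lambda ny\in K_{s+1/n}$. So the decrease is at most $\frac\Lambda n\langle q'-q,y\rangle$. These bounds telescope, and their sum is at most $\Lambda^2/n$.
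- At the last step $X(q)\in K_n$, so $\xi_1\le\Lambda/n$. Also $X(q)-\xi_1x\in K_\infty$. The decrease is therefore at most $\xi_1|\langle q'-q,x\rangle|\le\Lambda^2/n$.

We obtain $q'\in\mathcal A_\infty$ with $0\le D(0,p)-D(0,q')\le2\Lambda^2/n$. For $n>2\Lambda^2/\eta$, the result follows from the definition of $\mathcal A_\infty$. □

The position of the new limit can be read off from a two dimensional section of $f$.

**Proposition 3.7.** *Let $(G,M)$ be a configuration and $p=p(G)$. Let $L\subset M$ be a line containing an inner point $z$, and let $y\in(M\cap\operatorname{dom}f)\setminus L$. Put*

$$Y=\{x=w+r(y-z):\ w\in L,\ r\ge0,\ D(x,p)\le rD(y,p)\}. \tag{7}$$

*For each weakly open $U\supset Y$ and each $\eta>0$, there is a configuration $(G+\gamma,M')$, with $\gamma$ elementary, $|\gamma|<\eta$ and $L\subset M'\subset M$, such that $p'=p(G+\gamma)$ satisfies*

$$X(p')\in U,\qquad|D(z,p')-D(z,p)|<\eta .$$

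*Proof.* Let $r$ be a continuous affine function with $r=0$ on $L$ and $r(y)=1$. For $\epsilon>0$ and flats $M'$ with $L\subset M'\subset M\cap r^{-1}(0)$, set

$$Y(M',\epsilon)=\{x\in M'+\mathbb R_+(y-z):\ D(x,p)\le\epsilon+[D(y,p)+\epsilon]\,r(x)\}.$$

These sets are weakly compact by P1. They form a downward directed family with intersection $Y$, so one of them lies in $U$. Since $X(p)\notin M$, P1 also gives $\min_MD(\cdot,p)>0$. We may take $\epsilon$ smaller than this minimum and than $\eta$.

Apply Proposition 3.6 with this $M'$, and with $\epsilon$ in place of $\eta$. On $Z(G+\gamma)\cap\operatorname{dom}f$ we have

$$D(\cdot,p)-D(\cdot,p')=c+\kappa r,$$

for some constants $c,\kappa$ with $|c|<\epsilon$. Evaluating at $y$ gives $\kappa\le D(y,p)+\epsilon$. Evaluating at $x'=X(p')$ gives $D(x',p)=c+\kappa r(x')$. Hence $x'\in Y(M',\epsilon)\subset U$.

If $r(x')=0$, then $x'\in M$ and $D(x',p)<\epsilon$, which is impossible. So $r(x')>0$, and $(G+\gamma,M')$ is a configuration. □

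## 4 Convergence analysis

### 4.1 Sets with empty intrinsic core

In this subsection $f$ is a penalizing function for $C$, and $F(y)$ denotes $F_{\operatorname{dom}f}(y)$.

**Proposition 4.1.** *Let $Q\subset\operatorname{dom}f$ be convex and dense in $C$, and let it contain an inner point. Suppose that $Q\not\subset F(y)$ for every $y\in Q$. Then a counterexample exists for all $x^0$ and $\{\lambda_k\}$.*

*Proof.* For points $a,b$ write $y_s=(1-s)a+sb$. We construct a sequence of configurations $(G,M)$, with $p=p(G)$, and of points $a,b\in M\cap Q$ with $a$ inner, such that

$$2\max\{D(a,p),D(b,p)\}<3\min\{D(y_{1/3},p),D(y_{2/3},p)\}, \tag{8}$$

$$\langle\ell,y_{1/3}\rangle<\alpha<\beta<\langle\ell,y_{2/3}\rangle . \tag{9}$$

Here $\ell,\alpha,\beta$ stay fixed throughout.

*Initialization.* The hypothesis prevents $Q$ from lying in a line. Choose an inner point $a\in Q\setminus\{x^0\}$, and $q\in Q$ off the line through $a$ and $x^0$. Let $b=a+\theta(q-a)$. Since $D(a,u^0)>0$, convexity and lower semicontinuity give (8) with $p=u^0$ for small $\theta>0$. Choose $\ell,\alpha,\beta$ satisfying (9). Take the configuration given by a closed hyperplane which contains $a$ and $b$ and misses $x^0$.

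*Inductive step.* Let $y$ be either $y_{1/3}$ or $y_{2/3}$. Let $\tau$ be an affine function on the line through $a,b$ which supports $D(\cdot,p)$ at $y$. The value $\tau(y)=D(y,p)$ is an average of $\tau(a)\le D(a,p)$ and $\tau(b)\le D(b,p)$, with weights $\frac13$ and $\frac23$ in some order. So (8) forces

$$\tau(a)>0,\qquad\tau(b)>0 .$$

By the hypothesis and Lemmas 2.4 and 2.2(i), there is $c\in(M\cap Q)\setminus F(y)$. Likewise there is $c'\in(M\cap Q)\setminus F\big(\frac{a+b+c}3\big)$. The points $a,b,c,c'$ are affinely independent by Lemma 2.2(ii). For $\theta,\theta'\in[0,1)$ and $\sigma,\sigma'\in\mathbb R$ put

$$a'=a+\theta(c-a),\qquad b'=b+\theta'(c'-b),$$

$$\Psi_{\theta,\theta'}(\sigma,\sigma')=D\big(y+\sigma(a'-y)+\sigma'(b'-y),\,p\big)-(1-\sigma-\sigma')D(y,p).$$

This function is lower semicontinuous in its four variables. Fix $\epsilon>0$ and let $\Sigma$ be the compact set $\{|\sigma|+|\sigma'|=\epsilon\}$. We show in three steps that $\Psi$ can be made positive on $\Sigma$.

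- On $\Sigma\cap\{\sigma\ge0,\sigma'\ge0\}$ we have $\Psi_{0,0}\ge\sigma\tau(a)+\sigma'\tau(b)>0$. Hence $\Psi_{\theta,0}>0$ there for all small $\theta>0$. Fix such a $\theta$.
- If $\sigma<0$, then $\Psi_{\theta,0}=\infty$, by Lemma 2.2(ii) applied to $[a,b]$ and $c$. So $\Psi_{\theta,0}>0$ on $\Sigma\cap\{\sigma'\ge0\}$. Hence $\Psi_{\theta,\theta'}>0$ there for all small $\theta'>0$.
- If $\sigma'<0$ and $\theta'>0$, then $\Psi_{\theta,\theta'}=\infty$, by Lemma 2.2(ii) applied to the triangle $abc$ and $c'$.

Since $\Psi_{\theta,\theta'}$ is convex and vanishes at the origin, it is positive wherever $|\sigma|+|\sigma'|\ge\epsilon$.

Let $L$ be the line through $a'$ and $b'$, which misses $y$, and let $z=a'$. The coordinate $r$ in (7) is $1-\sigma-\sigma'$, so $\Psi_{\theta,\theta'}\le0$ on $Y$. Thus all points of $Y$ have $|\sigma|+|\sigma'|<\epsilon$. For small $\epsilon$, (9) shows that $Y\subset\{\ell<\alpha\}$ if $y=y_{1/3}$, and $Y\subset\{\ell>\beta\}$ if $y=y_{2/3}$.

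We may take $\theta,\theta'$ so small that $a',b'$ satisfy (8) and (9), using convexity on the left of (8) and lower semicontinuity on the right. At the $m$-th step we also require $\|a'-a\|\le2^{-m}$. Now apply Proposition 3.7, with $U$ the half-space just found. On $L$, the function $D(\cdot,p')$ differs from $D(\cdot,p)$ by a constant of modulus less than $\eta$. So (8) holds for $a',b',p'$ when $\eta$ is small.

Alternating the two choices of $y$ gives (a) and (b) of Lemma 3.5. The flats decrease, and the points $a$ converge to a point of $C$ which lies in all of them. This gives (c). □

**Proposition 4.2.** *If $C\not\subset\operatorname{aff}(\operatorname{dom}f)$, then a counterexample exists for all $x^0$ and $\{\lambda_k\}$.*

*Proof.* Fix distinct $a,b\in C$, and $\ell,\alpha,\beta$ with $\langle\ell,a\rangle<\alpha<\beta<\langle\ell,b\rangle$. We maintain a flat $M$ containing an inner point, an elementary $G$ based on $M$ with $Z(G)=M$, and points $a,b\in M\cap C$ satisfying these inequalities. Initially $M=B$ and $G=0$.

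By Lemma 2.4 there are an inner point $a'\in M$ close to $a$, a point $b''\in M\cap\operatorname{dom}f$ close to $b$, and a point $c\in(M\cap C)\setminus\operatorname{aff}(\operatorname{dom}f)$. Let $b'=b''+\theta(c-b'')$ with $\theta>0$ small. The line $L$ through $a'$ and $b'$ meets $\operatorname{dom}f$ only at $a'$.

As $M'$ ranges over the flats with $L\subset M'\subset M$, the weakly compact sets

$$\{x\in M':\ D(x,u^0)\le D(a',u^0)\}$$

therefore have intersection $\{a'\}$. Choose $M'$ for which this set lies in $\{\ell<\alpha\}$.

Let $\gamma$ be elementary and based on $M'$, with $Z(\gamma)=M'$ and arbitrarily small weight. Put $p'=p(G+\gamma)$. The point $X(p')\in M'$ minimizes $D(\cdot,p')$, hence also $D(\cdot,u^0)$, over $M'$. So $\langle\ell,X(p')\rangle<\alpha$.

Repeat the step with the roles of $a$ and $b$ exchanged, and continue alternately, moving each point by at most $2^{-m}$ at step $m$. The limits of the points lie in $C$ and in all the flats, so Lemma 3.5 applies. □

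**Theorem 4.3.** *Let $C$ be a nonempty closed convex subset of a Banach space, with $\operatorname{icr}C=\emptyset$. Take any penalizing function $f$ for $C$, any $x^0\in\operatorname{dom}f'$, and any $\lambda_k>0$ with $\sum1/\lambda_k=\infty$. Then there is a convex, Lipschitz, $C^\infty$ function $g$, attaining its minimum over $C$, for which neither the sequence (1) nor its weighted averages converge weakly.*

*In particular, this holds if $\operatorname{aff}C=B$ and $\operatorname{int}C=\emptyset$.*

*Proof.* If $C\not\subset\operatorname{aff}(\operatorname{dom}f)$, use Proposition 4.2. Otherwise Lemma 2.2(iii) gives $\operatorname{icr}(\operatorname{dom}f)\subset\operatorname{icr}C=\emptyset$, and Proposition 4.1 applies with $Q=\operatorname{dom}f$. The last statement also follows from Lemma 2.2(iii). □

### 4.2 A necessary condition for weakly compact sets

In this subsection and the next, $B$ is separable, and $C$ is weakly compact and lies in no closed hyperplane.

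Suppose that $0\in\operatorname{icr}C$. Then $E=\bigcup_{t>0}tC$ is a dense subspace of $B$. The gauge $\rho(x)=\inf\{t>0:x\in tC\}$ is finite on $E$ and weakly lower semicontinuous on $B$, and $\operatorname{icr}C=\{\rho<1\}$.

Moreover, $\rho$ is bounded on $-C$. Otherwise take $c_n\in C$ with $\rho(-c_n)\ge4^n$, and let $c=\sum_{n\ge1}2^{-n}c_n\in C$. Subadditivity gives $2^{-n}\rho(-c_n)\le\rho(-c)+1$, a contradiction. Thus

$$\|x\|_E=\max\{\rho(x),\rho(-x)\}$$

is a norm on $E$, for which $C$ is a bounded neighborhood of $0$ and $\rho$ is Lipschitz. Weak convergence always refers to $B$.

**Definition 4.4.** The set $C$ has *property (L) at* $0\in\operatorname{icr}C$ if

$$\lim_n\,[\rho(y+e_n)-\rho(y+e_n')]=0 \tag{10}$$

for all $y\in E$ and all weakly null sequences $\{e_n\},\{e_n'\}$ in $E$ with $\rho(e_n)=\rho(e_n')=1$. At other points of $\operatorname{icr}C$ the property is defined by translation.

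By homogeneity and Lipschitz continuity, (10) then holds for all weakly null sequences with $\lim\rho(e_n)=\lim\rho(e_n')<\infty$.

**Proposition 4.5.** *Suppose that property (L) fails at some point of $\operatorname{icr}C$, and let $f$ be a penalizing function for $C$ which satisfies P3. Then there is a starting point for which a counterexample exists for every $\{\lambda_k\}$.*

*Proof.* Let the point be $0$, and add a constant to $f$ so that $f\ge0$. With $o$ as in P3, write $0=\epsilon o+(1-\epsilon)c$, where $c\in C$ and $\epsilon\in(0,1)$. For $\theta\in(0,1)$ we have $\theta C\subset o+\theta'(C-o)$, with $\theta'=1-(1-\theta)\epsilon$. So $f$ is bounded on $\theta C$. In particular, $0$ is inner.

*Step 1: two limiting sections of $C$.* Take $y$ and sequences $\{e_n^1\},\{e_n^2\}$ which violate (10). Then $y\ne0$. After passing to subsequences, the limits

$$N_i(s,r)=\lim_n\rho(sy+re_n^i),\qquad(s,r)\in\mathbb R\times\mathbb R_+,$$

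exist locally uniformly, and $N_1\neq N_2$. The $N_i$ are sublinear, with $N_i(0,r)=r$ and $N_i(s,r)\ge\rho(sy)=N_i(s,0)$. In particular they are positive away from the origin.

Let $I=\{s:sy\in C\}$, a compact interval with $0$ in its interior. Then

$$\Omega_i:=\{N_i\le1\}=\{(s,r):\ s\in I,\ 0\le r\le R_i(s)\},$$

where $R_i$ is concave and continuous on $I$. We have $R_1(0)=R_2(0)=1$ and $R_1\neq R_2$.

Let $J$ be the open interval of those $\kappa$ for which $1+\kappa s>0$ on $I$. For $\kappa\in J$ put

$$\omega_i(\kappa)=\max_{s\in I}\frac{R_i(s)}{1+\kappa s},$$

and let $S_i(\kappa)$ be the set of maximizers, which is a compact interval. The function $\log\omega_i$ is convex. Where it is differentiable, its derivative equals $-s/(1+\kappa s)$ for each $s\in S_i(\kappa)$.

If $S_1(\kappa)$ met $S_2(\kappa)$ for all $\kappa\in J$, then $\omega_1/\omega_2$ would be constant. But $R_i$ is the infimum of its strictly positive affine majorants, so $R_i(s)=\inf_{\kappa\in J}\omega_i(\kappa)(1+\kappa s)$. Then $R_1$ and $R_2$ would be proportional, hence equal.

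We can therefore fix $\kappa\in J$ and, after relabeling, numbers $\alpha,\beta$ with

$$\max S_1(\kappa)<\alpha<\beta<\min S_2(\kappa).$$

Write $m(s)=1+\kappa s$, $\Omega_1'=\Omega_1\cap\{s\ge\alpha\}$ and $\Omega_2'=\Omega_2\cap\{s\le\beta\}$. The maximum of $r/m(s)$ over $\Omega_i'$ is strictly smaller than its maximum over $\Omega_i$. Hence there are $\theta<1$, $\delta>0$ and points $(s_i,r_i)$, with $r_i>0$ and $N_i(s_i,r_i)<\theta$, such that

$$r_i\,m(s)-r\,m(s_i)\ge\delta\qquad\text{for all }(s,r)\in\Omega_i'. \tag{11}$$

*Step 2: the starting point.* Let $\bar f=\sup_{\theta C}f$, let $\bar r$ bound $R_1$ and $R_2$, and fix $\mu>\bar r(\bar f+1)/\delta$.

There is $\phi\in B^*$ with $\langle\phi,y\rangle=-\kappa$ and $\sup_C\phi<1$. If $\kappa=0$ take $\phi=0$, and otherwise separate the point $-y/\kappa\notin C$ strictly from $C$. Since $f\ge0$, we get $f^*(\mu\phi)<\mu$.

Take a nonzero functional vanishing at $y$. By Proposition 2.3(i) and (iii), adding a suitable multiple of it to $\mu\phi$ gives $u^0$ with

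$$\langle u^0,y\rangle=-\mu\kappa,\qquad f^*(u^0)=\mu .$$

Then $D(sy,u^0)=f(sy)+\mu m(s)>0$ for $s\in I$. So $x^0=X(u^0)$ is not on the line $L=\mathbb Ry$. We start with the configuration given by a closed hyperplane which contains $L$ and misses $x^0$. Fix $\ell\in B^*$ with $\langle\ell,y\rangle=1$.

*Step 3: the induction.* Let $(G,M)$ be a configuration with $L\subset M$, and put $p=p(G)$. Assume that $c=D(0,u^0)-D(0,p)$ satisfies $|c|<1$. Fix $i\in\{1,2\}$.

Since $E$ is dense, $M$ has a finite dimensional complement contained in $E$. Projecting $e_n^i$ along this complement gives weakly null vectors $e_n\in M\cap E$ with $\|e_n-e_n^i\|_E\to0$. For large $n$, the point $y_n=s_iy+r_ie_n$ belongs to $\theta C\setminus L$. Let $Y_n$ be the set (7) associated with $L$, $z=0$ and $y_n$.

We have

$$D(sy+re_n,p)=f(sy+re_n)+\mu m(s)-c-r\langle u^0,e_n\rangle .$$

A point $x=sy+re_n$ of $Y_n$ satisfies $r\geq0$ and $r_iD(x,p)\le rD(y_n,p)$. The terms containing $\langle u^0,e_n\rangle$ cancel, and we obtain

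$$\rho(sy+re_n)\le1,\qquad\mu\,[r_i\,m(s)-r\,m(s_i)]\le r\bar f+|r_i-r| .$$

The first inequality keeps the pairs $(s,r)$ bounded as $n\to\infty$, and puts their limit points in $\Omega_i$. By the second inequality, (11) and the choice of $\mu$, no limit point lies in $\Omega_i'$. Since $\langle\ell,x\rangle=s+r\langle\ell,e_n\rangle$, for large $n$ we get $Y_n\subset\{\ell<\alpha\}$ if $i=1$, and $Y_n\subset\{\ell>\beta\}$ if $i=2$.

Apply Proposition 3.7 with $\eta$ small enough to preserve $|c|<1$, and alternate $i=1,2$. All the functions so obtained vanish at $0$, so Lemma 3.5 applies. □

### 4.3 A convergent regularizing function

Assume now that $C$ has property (L) at $0\in\operatorname{icr}C$. Choose $w_j\in E$ with $\sum_j\|w_j\|_E\le\frac12$, whose span is dense in $B$. The convex set

$$K=\Big\{\sum_j\zeta_jw_j:\ \sum_j\zeta_j^2\le1\Big\}$$

is compact for $\|\cdot\|_E$, and $0\in K\subset\frac12C$. For $x\in C$ define

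$$d(x)=\max\{s\in[0,1]:\ x\in(1-s)C+sK\}.$$

The function $d$ is concave and weakly upper semicontinuous, and $1-\rho\le d\le2(1-\rho)$. Being bounded and concave on $C$, it is $\|\cdot\|_E$-Lipschitz on $\theta C$ for each $\theta<1$.

For $s\in(0,1]$ let $\varphi(s)=s+\log(1-\log s)$. This function is convex and strictly decreasing, with

$$\varphi(1)=1,\qquad\varphi'(1)=0,\qquad\lim_{s\downarrow0}\varphi(s)=\infty,\qquad\lim_{s\downarrow0}s\varphi'(s)=0 .$$

Let $q(x)=\sum_j2^{-j}\langle\phi_j,x\rangle^2$, where the $\phi_j$ lie in the unit ball of $B^*$ and separate the points of $B$. Then $q$ is a positive definite quadratic form, weakly continuous on bounded sets. Define

$$h=\varphi\circ d+q,\qquad f=\exp(h^2)\quad\text{on }\operatorname{icr}C, \tag{12}$$

and $f=\infty$ elsewhere.

**Proposition 4.6.** *The function (12) is a penalizing function for $C$ and satisfies P3. If $x\in\operatorname{dom}f'$ and $s=d(x)$, then there is $\chi\in B^*$ such that*

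$$f'(x)=2h(x)f(x)\big[q'(x)+|\varphi'(s)|\chi\big],\qquad d(y)\le s-\langle\chi,y-x\rangle\ \text{ for all }y\in C. \tag{13}$$

*Moreover, $D(y,f'(x))\ge q(y-x)$ for all $y$.*

*Proof.* The function $f$ is weakly lower semicontinuous, strictly convex on its domain, and bounded on each $\theta C$ with $\theta<1$. Since $C$ is weakly compact, P1 and P3 hold.

Let $u\in\partial f(x)$, and put $v=u/(2h(x)f(x))-q'(x)$. Taking directional derivatives gives

$$\langle v,e\rangle\le\varphi'(s)\,d'(x;e)\qquad\text{for all }e\in E.$$

If $s=1$, then $v=0$, and (13) holds with $\chi=0$.

If $s<1$, put $\chi=v/|\varphi'(s)|$. By concavity, $A(y)=s-\langle\chi,y-x\rangle$ majorizes $d$ on $C$. Fix, independently of $u$, a decomposition

$$x=(1-s)c+s\xi,\qquad c\in C,\quad \xi=\sum_j\zeta_jw_j,\quad\sum_j\zeta_j^2\le1 .$$

Since $A\ge0$ on $C$, $A\ge1$ on $K$ and $A(x)=s$, we have $A(c)=0$ and $A(\xi)=1$. Thus $\langle\chi,c-\xi\rangle=1$, and $\chi$ attains its maximum over $K$ at $\xi$. By the equality case of the Cauchy–Schwarz inequality, the nonzero sequence $(\langle\chi,w_j\rangle)_j$ is a positive multiple of $\zeta$. These two facts determine $\chi$, which proves P2 and (13).

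Finally, (13) and convexity of $\varphi$ give

$$h(y)-h(x)\ge\langle q'(x)+|\varphi'(s)|\chi,\,y-x\rangle+q(y-x).$$

Also $f(y)-f(x)\ge2h(x)f(x)[h(y)-h(x)]$, and $2hf\ge1$. The last assertion follows. □

**Lemma 4.7.** *Let $y\in E$, and let $\{e_n\},\{e_n'\}\subset E$ be weakly null, with $\lim\rho(e_n)=\lim\rho(e_n')<\infty$. If $y+e_n\in\theta C$ for some $\theta<1$ and all $n$, then $f(y+e_n)-f(y+e_n')\to0$.*

*Proof.* By (10), both sequences eventually lie in $\theta'C$ for some $\theta'<1$, where $d$ is bounded away from zero. Since $q$ is weakly continuous there, it suffices to prove the statement for $d$.

If it fails, then by symmetry and passage to a subsequence we may assume that

$$s_n:=d(y+e_n)\to s>\lim_n d(y+e_n').$$

We may also assume that $y+e_n\in(1-s_n)C+s_n\xi_n$, where $\xi_n\in K$ and $\|\xi_n-\xi\|_E\to0$ for some $\xi\in K$. Then $\limsup\rho(y-s\xi+e_n)\le1-s$. By (10), the same holds with $e_n'$.

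For $\epsilon>0$ and large $n$ we thus have $y+e_n'\in s\xi+(1-s+\epsilon)C$, and so

$$d\Big(\frac{y+e_n'}{1+\epsilon}\Big)\ge\frac s{1+\epsilon}.$$

Letting $\epsilon\to0$ and using the Lipschitz continuity of $d$ on $\theta'C$, we get $\lim d(y+e_n')\ge s$. This is a contradiction. □

**Proposition 4.8.** *The function (12) is convergent.*

*Proof.* Let $S$ be the set of minimizers of $g$ over $C$. By weak compactness, it suffices to show that all weak subsequential limits of $\{x^k\}$ coincide. They lie in $S$ by Proposition 3.1.

*Case 1: $S\cap\operatorname{icr}C=\emptyset$.* Weak upper semicontinuity of $d$ gives $s_k:=d(x^k)\to0$. Hence $h(x^k)\to\infty$.

Let $z\in S$. Convexity of $f^*$ and (1) give

$$f^*(u^k)-f^*(u^{k+1})\ge\langle u^k-u^{k+1},x^{k+1}\rangle\ge\langle u^k-u^{k+1},z\rangle .$$

So the quantity $f^*(u^k)-\langle u^k,z\rangle=\langle u^k,x^k-z\rangle-f(x^k)$ is bounded above. Dividing it by $2h(x^k)f(x^k)$ and using (13), we get

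$$\limsup_k\,\langle q'(x^k)+|\varphi'(s_k)|\chi_k,\ x^k-z\rangle\le0 .$$

The inequality in (13) gives $\langle\chi_k,x^k-z\rangle\ge-s_k$, and $s_k\varphi'(s_k)\to0$. Therefore

$$\limsup_k\,[q(x^k)-q(z)]\le\limsup_k\,\langle q'(x^k),x^k-z\rangle\le0 .$$

Every weak subsequential limit thus minimizes $q$ over $S$, and this minimizer is unique.

*Case 2: there is $z\in S\cap\operatorname{icr}C$.* By (2) and (4),

$$\langle u^k,e\rangle\le f(z+e)-f(z)+D(z,u^0)\qquad\text{for all }e\in E.$$

Since $f$ is bounded on a $\|\cdot\|_E$-ball about $z$, the $u^k$ are uniformly bounded as functionals on $(E,\|\cdot\|_E)$. Then $f(x^k)\le f(z)+\langle u^k,x^k-z\rangle$ is bounded. So $\{x^k\}\subset\theta C$ for some $\theta<1$.

Let $x^{k_n}=a+e_n$ and $x^{j_n}=b+e_n'$ converge weakly to $a$ and $b$. Both limits lie in $S\cap\theta C$, so $D(a,u^k)$ and $D(b,u^k)$ converge. Passing to subsequences, assume that

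$$\rho(e_n)\to\nu,\qquad\rho(e_n')\to\nu',\qquad\langle u^{k_n},e_n\rangle\to\kappa,\qquad\langle u^{j_n},e_n'\rangle\to\kappa' .$$

After exchanging $a$ and $b$ if necessary, there is $\tau\ge0$ with $\nu'=\tau\nu$ and $\kappa'\le\tau\kappa$. Indeed, if $\nu\nu'>0$, order the two points so that $\kappa'/\nu'\le\kappa/\nu$. Otherwise order them so that $\nu'=0$; then $\kappa'=0$ and $\tau=0$ works.

Put $b_n=b+\tau e_n$. Lemma 4.7 gives $f(b_n)-f(x^{j_n})\to0$. By (2),

$$D(b_n,u^{k_n})=f(b_n)-f(b)+D(b,u^{k_n})-\tau\langle u^{k_n},e_n\rangle,$$

$$0=D(x^{j_n},u^{j_n})=f(x^{j_n})-f(b)+D(b,u^{j_n})-\langle u^{j_n},e_n'\rangle .$$

Subtracting, we get $\lim D(b_n,u^{k_n})=\kappa'-\tau\kappa\le0$. By Proposition 4.6, $q(b_n-x^{k_n})\to0$. Since $b_n-x^{k_n}$ converges weakly to $b-a$, we conclude that $q(b-a)=0$, so $a=b$. □

**Theorem 4.9.** *Let $C$ be a weakly compact convex subset of a separable Banach space, contained in no closed hyperplane. The following statements are equivalent.*

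*i) $C$ has property (L) at some point of $\operatorname{icr}C$.*

*ii) $C$ has a convergent penalizing function which satisfies P3.*

*iii) There are a penalizing function satisfying P3 and one sequence $\{\lambda_k\}$ with $\sum1/\lambda_k=\infty$, such that (1) converges weakly for all starting points and all convex, Lipschitz, $C^\infty$ objectives.*

*iv) $\operatorname{icr}C\ne\emptyset$, and $C$ has property (L) at every point of $\operatorname{icr}C$.*

*Proof.* Propositions 4.6 and 4.8 show that (i) implies (ii). Theorem 4.3 and Proposition 4.5 show that (iii) implies (iv). The implications from (ii) to (iii) and from (iv) to (i) are immediate. □

## 5 Particular examples

### 5.1 Penalization in cones and simplices

The positive cones of $\ell^p$ and $L^p(0,1)$, $1\le p<\infty$, span their spaces and have empty interior. Now let $\Omega\subset\mathbb R^n$ be open, with $n\ge2$, and let $w\in H^1(\Omega)$. A nonempty obstacle set $\{x\in H_0^1(\Omega):x\ge w\}$ contains a translate of the positive cone, so its affine hull is the whole space. Its interior is empty, because points have zero capacity. Theorem 4.3 gives the following.

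**Corollary 5.1.** *None of these sets has a convergent penalizing function.*

Penalizing functions do exist on such sets. On the positive cone of $L^2(0,1)$ take

$$f(x)=\int_0^1\Big(\tfrac12x^2+x\log x\Big),$$

the analogue of the function proposed in [11] for polyhedra. Here $X(u)$ solves $x+1+\log x=u$ pointwise, so P1 and P2 hold. Since $D(y,u)\ge\frac12\|y-X(u)\|^2$, the iterates of a solvable problem are bounded. Those of a counterexample therefore accumulate weakly at two or more solutions.

The simplex $\{x\in\ell^1:x\ge0,\ \sum x_i=1\}$, regarded as a subset of its affine hull, also has empty intrinsic core. Indeed, for each of its points $y$ there is another one which is dominated by no multiple of $y$. The entropy $\sum x_i\log(x_i/\pi_i)$ relative to a strictly positive probability vector $\pi$ is a penalizing function for this set. Thus the entropic proximal method on the infinite simplex need not converge.

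**Remark 5.2.** Suppose that $D(y,u)\ge\frac12\|y-X(u)\|^2$ and that $\{t_k\}$ is bounded. Then our counterexamples also exist for the explicit iteration $u^{k+1}=u^k-t_kg'(x^k)$, that is, for mirror descent.

Indeed, an elementary $G$ satisfies $\|G'\|_*^2\le2|G|\,\|\psi''\|_\infty\,G$. If $|G|$ is small and $y\in Z(G)\cap\operatorname{dom}f$, then (3) gives

$$D(y,u^k)-D(y,u^{k+1})\ge t_kG(x^k)-\tfrac12t_k^2\|G'(x^k)\|_*^2\ge\tfrac12t_kG(x^k).$$

This replaces (4) in the proof of Lemma 3.3, and Lemma 3.4 follows from continuity of $G'\circ X$. The constructions use the iteration only through these two lemmas, and their total weight can be made arbitrarily small. By Pinsker's inequality, the remark applies to the entropy on the simplex.

### 5.2 Penalization in bounded sets

Consider a bounded convex body in a separable Hilbert space which is invariant under all orthogonal maps fixing some finite dimensional subspace pointwise. It has property (L). To see this, place the origin at an interior point in that subspace, and enlarge the subspace so that it contains $y$. Weakly null sequences are asymptotically orthogonal to it, and for $e$ orthogonal to it, $\rho(y+e)$ depends only on $\|e\|$, which is proportional to $\rho(e)$. This covers bounded finite intersections of balls and half-spaces with nonempty interior.

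Property (L) also holds for the unit ball of $\ell^p$, $1<p<\infty$, where $\|y+e_n\|^p\to\|y\|^p+1$. It holds for images of a separable Hilbert ball under injective bounded operators with dense range, because bounded sequences with weakly null images are weakly null. Such images may have empty interior, so Theorem 4.3 cannot be extended to all sets with empty interior.

In the following cases (10) fails at the origin. By Theorem 4.9, no penalizing function satisfying P3 is convergent on these sets.

- **The product of two infinite dimensional Hilbert balls.** Let $\{w_n\}_{n\ge0}$ be orthonormal, and take $y=(w_0,0)$, $e_n=(w_n,0)$, $e_n'=(0,w_n)$. The two gauges in (10) equal $\sqrt2$ and $1$.
- **The box $\{|x|\le1\}$ in $L^p(0,1)$, $1\le p<\infty$.** Here $\rho=\|\cdot\|_\infty$. Take $y=1$ and $e_n=-e_n'=\mathbf 1_{(0,1/n)}$. The two gauges equal $2$ and $1$.
- **The unit ball of $L^p(0,1)$, $1<p<\infty$, $p\ne2$.** Take $y=1$, $e_n=n^{1/p}\mathbf 1_{(0,1/n)}$, and the Rademacher functions as $e_n'$. The $p$-th powers of the gauges tend to $2$ and $2^{p-1}$.

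For uniformly convex and uniformly smooth balls which do have property (L), the function proposed in [11] is already adequate, even for variational inequalities. The parameters need not tend to zero, as they do in Corollary 4.11 of [11].

**Corollary 5.3.** *Let $C$ be the unit ball of a uniformly convex and uniformly smooth space, with property (L) at $0$, and let $f(x)=1-\sqrt{1-\|x\|^2}$ on $C$. Let $T$ be maximal monotone, with $\operatorname{dom}T\cap\operatorname{int}C\neq\emptyset$, and suppose that the variational inequality for $T$ and $C$ has solutions. If $\{\lambda_k\}$ is bounded, then the sequence (1), with $T$ in place of $\partial g$, converges weakly to a solution.*

*Proof.* We use the following facts from Propositions 3.2, 3.3 and 4.7 of [11]. The sequence is well defined, $x^{k+1}-x^k\to0$, and $D(z,u^k)$ is nonincreasing for each solution $z$. The map $f'$ is uniformly continuous on $\theta C$ for $\theta<1$. For sequences in $\operatorname{int}C$, $D(y_n,f'(x_n))\to0$ implies $y_n-x_n\to0$.

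Suppose first that a subsequence stays in some $\theta C$ with $\theta<1$. Along it $\lambda_k(u^k-u^{k+1})\to0$, so its weak accumulation points are zeros of $T$ in $\operatorname{int}C$. As in Case 2 of Proposition 4.8, $\{u^k\}$ is then bounded. Hence the whole sequence stays in a smaller ball, and all its weak accumulation points are solutions. The conclusion of Lemma 4.7 follows for this $f$ directly from (10). The argument of Case 2 now gives $D(b_n,u^{k_n})\to0$, and therefore $a=b$.

Otherwise $\|x^k\|\to1$ and $\|u^k\|_*\to\infty$. For a solution $z$, the numbers $\langle u^k,x^k-z\rangle$ are bounded above, while $\langle u^k,x^k\rangle=\|u^k\|_*\|x^k\|$. It follows that $\|x^k+z\|\to2$. Uniform convexity gives $x^k\to z$. □

## 6 Concluding remarks

We close with the main consequences of the analysis and the questions which it leaves unanswered.

**Features:**

- When $\operatorname{aff}C=B$, the usual hypothesis $\operatorname{int}C\ne\emptyset$ is necessary for the existence of a convergent penalizing function.
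- For weakly compact sets in separable spaces, and under P3, existence of such a function is decided by the geometry of the set. This geometry can be an obstruction even in a Hilbert space.
- The counterexamples use gradients of smooth convex functions and exact subproblems. They therefore apply also to the inexact method of [11], which includes the exact one.
- Neither averaging the iterates nor prescribing parameters which tend to zero removes the obstruction.

**Open issues:**

- We do not know how Theorem 4.9 changes without P3, or for unbounded sets with nonempty intrinsic core.
- The function (12) is infinite outside $\operatorname{icr}C$, and we have proved its convergence only for minimization. Does property (L) suffice for general monotone variational inequalities, as it does for the balls of Corollary 5.3?

## References

[1] Attouch, H. Viscosity solutions of minimization problems. *SIAM J. Optim. 6* (1996), 769–806.

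[2] Baillon, J.-B. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal. 28* (1978), 369–376.

[3] Bolte, J., and Pauwels, E. Curiosities and counterexamples in smooth convex optimization. *Math. Program. 195* (2022), 553–603.

[4] Borwein, J. M., and Goebel, R. Notions of relative interior in Banach spaces. *J. Math. Sci. 115* (2003), 2542–2553.

[5] Bùi, M. N., and Combettes, P. L. Bregman forward-backward operator splitting. *Set-Valued Var. Anal. 29* (2021), 583–603.

[6] Burachik, R. S., and Iusem, A. N. A generalized proximal point algorithm for the variational inequality problem in a Hilbert space. *SIAM J. Optim. 8* (1998), 197–216.

[7] Burachik, R. S., and Scheimberg, S. A proximal point algorithm for the variational inequality problem in Banach spaces. *SIAM J. Control Optim. 39* (2001), 1633–1649.

[8] Censor, Y., and Zenios, S. A. Proximal minimization algorithm with D-functions. *J. Optim. Theory Appl. 73* (1992), 451–464.

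[9] Chen, G., and Teboulle, M. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim. 3* (1993), 538–543.

[10] Chen, H., Fan, J., and So, A. M.-C. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536 (2026).

[11] Gárciga Otero, R., and Iusem, A. N. Proximal methods with penalization effects in Banach spaces. Preprint, IMPA, January 25, 2002.

[12] Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim. 29* (1991), 403–419.

[13] Hundal, H. S. An alternating projection that does not converge in norm. *Nonlinear Anal. 57* (2004), 35–61.

[14] Kalton, N. J. M-ideals of compact operators. *Illinois J. Math. 37* (1993), 147–169.

[15] Keith, B., Qin, H., and Reyes Rivas, N. Analysis of Bregman proximal point for the obstacle problem. arXiv:2609.23007 (2026).

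[16] Li, W., and Wei, K. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853 (2026).

[17] Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc. 73* (1967), 591–597.

[18] Pauwels, E. On the nature of Bregman functions. arXiv:2302.02689 (2023).

[19] Rockafellar, R. T. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim. 14* (1976), 877–898.
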